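# A Fisher-consistent Poisson likelihood for weighted Monte Carlo data, and resolution limits for modified likelihoods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modified Poisson likelihoods account for the finite size of a weighted Monte Carlo sample, but they can systematically prefer a false hypothesis. We construct a closed-form likelihood whose expected logarithm peaks exactly at the true Poisson mean. This holds at every simulated livetime and for every weight distribution with a finite mean, provided the number of simulated events is Poisson distributed.

We then ask how far apart two hypotheses must be for the true one to be identified. Let $B$ be the number of bins, $1/\tau$ the effective simulated livetime in units of the data livetime, and $Z$ the expected significance with infinite simulation. For many bins, large bin contents and bounded non-negative weights, the best worst-case error probability of any method is $\Phi\big(-Z^2/(2\sqrt{B\tau(2+\tau)})\big)$. The new likelihood attains it.

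In the same limit, every normalized likelihood that recovers the Poisson value for fine simulation, up to a constant factor, can be misled whenever $Z^2/B$ stays below $\ln(1+\tau)$. This constant is exact for weights at most $\tau$. Bounded bin-wise likelihoods with a Poisson limit also need $Z^2$ of order $B$ when rare large weights are allowed.

## 1 Introduction

In a counting experiment, the expectation in each bin is usually predicted by a sum of Monte Carlo (MC) weights. This sum fluctuates, and many modifications of the Poisson likelihood have been designed to absorb the fluctuation.

Glüsenkamp [1] interpreted these modifications as approximations to the compound Poisson distribution (CPD) of the weight sum, and recommended a normalized Poisson-gamma mixture for each dataset. In his tests, the bias disappeared at all livetimes only when the exact first two CPD moments were supplied. Pseudo-events and mean adjustments computed from the sample helped, but left a remainder.

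We study how much of the bias can be removed using the sample alone. Our criterion is whether a likelihood ranks the true hypothesis above a false one. There are four results.

1. An explicit likelihood $L_\tau$ ranks hypotheses correctly in expectation at every livetime, without knowledge of any moment. Its variance depends on the weights only through the first two CPD moments (Theorems 1 and 2).
2. For many well-populated bins and bounded non-negative weights, $L_\tau$ has the smallest worst-case error of all methods, including the constant. The separation it needs is $Z^2\asymp\sqrt B$ (Theorem 3).
3. Normalized likelihoods with a Poisson limit, the class favored in [1], need $Z^2\approx B\ln(1+\tau)$ in the same limit. No prior, pseudo-event or mean adjustment avoids this (Theorem 4).
4. Dropping the normalization is not sufficient. A bounded bin-wise likelihood with a Poisson limit still needs $Z^2$ of order $B$ for some weight distributions (Theorem 5).

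Section 2 fixes the setting and reviews earlier work. Section 3 introduces the likelihood, and section 4 states the three limits. Longer derivations are in the appendices.

## 2 Setting and previous approaches

### 2.1 Weighted simulation

In each bin, the simulated events form a Poisson process with finite intensity measure $m$. Bins are independent, and the data are independent of the simulation. A *hypothesis* assigns a weight $w$ to each event. The weight sum $S=\sum_j w_j$ then follows a CPD [4] with mean and variance
$$\lambda=\int w\,dm>0,\qquad v=\int w^2\,dm .$$
We call $v/\lambda$ the *effective weight*. For equal weights it is the ratio of data livetime to simulated livetime.

A likelihood sees a hypothesis through the list $\omega$ of its non-zero weights, with their bin and dataset labels. Two hypotheses are two weight functions on the same simulation. Separate datasets and re-simulation correspond to weight functions with disjoint supports.

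Index $0$ denotes the true hypothesis, so the data count $k$ has the Poisson distribution $\mathrm P(k;\lambda_0)$. Index $1$ denotes the competitor. We measure their separation by
$$Z^2=2\sum_{i=1}^B K(\lambda_{0,i},\lambda_{1,i}),\qquad K(x,y)=x\ln\frac xy-x+y=\int_x^y\frac{s-x}{s}\,ds .$$
This is twice the expected log-likelihood ratio with infinite simulation. We write $\Phi$ for the standard normal distribution function.

A likelihood *misranks* the pair if $L(k|\omega_1)\ge L(k|\omega_0)$. It is *Fisher-consistent* if $\mathrm E\ln L(k|\omega_0)>\mathrm E\ln L(k|\omega_1)$ whenever the means differ, where the expectation is over both data and simulation.

### 2.2 Frequentist and probabilistic likelihoods

**Barlow/Beeston (1993) and Chirkin (2013).** These methods profile nuisance parameters, one per dataset [2] or one per event [3]. Once the MC factors are divided by their maxima, the likelihood is at most 1. Alexe et al. [8] showed that profile likelihood intervals can undercover even at high counts.

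**Glüsenkamp (2018, 2019) and Argüelles et al. (2019).** These methods integrate the Poisson mean against gamma distributions or their mixtures and convolutions [5, 1, 6]. The results are normalized in $k$ and tend to the Poisson likelihood as the simulation is refined.

**Chang et al. (2025).** For unweighted simulation, [9] gives an unbiased estimator of the likelihood itself, for use in Markov chain sampling. We are concerned with its logarithm, whose errors add over bins.

**Argüelles et al. (2026).** The closest work is [7]. Using Laplace's method, the authors find that marginalization introduces a factor $(1+v/\lambda)^{-1/2}$, which favors better-simulated hypotheses. Their likelihood $\mathcal L_{\rm MS}$ cancels this factor at leading order. Theorem 1 removes the preference exactly, with MC fluctuations included. Theorem 4 shows that normalization and the Poisson limit already force the preference, whatever the construction.

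### 2.3 Related results in statistics

The product used below is the Poisson estimator of an exponential [10], and its covariance expansion is a case of the Fock space identity for Poisson processes [11]. For equal weights, our estimator of $\ln\lambda$ becomes the digamma estimator used by Grassberger [12]. Making an objective correct in expectation is the idea behind corrected scores [13] and proper losses computed from samples [14].

Gerber and Polyanskiy [15] determined, up to constants, the number of unweighted simulations needed to test between two discrete distributions. They also showed that testing can be cheaper than density estimation. For nearly uniform bins, their result gives the order $1+\sqrt{B\tau(1+\tau)}$ for $Z^2$. Theorem 2 reaches this order for weighted samples under a second-moment condition, and Theorem 3 finds the constant. The Gaussian analogue is the classical problem of classification with estimated means [16].

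The quantity $\frac12\ln(1+\tau)$ is known as a lower bound for Poisson prediction [17]. Our proof of Theorem 4 combines such a bound with Barron's no-hypercompression argument [18].

## 3 A Fisher-consistent likelihood

### 3.1 Construction

The convolution of one exponential distribution per event, used in [5], has Laplace transform $\prod_j(1+tw_j)^{-1}$. We work instead with
$$\Pi(t)=\prod_j(1-tw_j).$$
For any integrable function $u$, a Poisson process with points $\xi_j$ satisfies $\mathrm E\prod_ju(\xi_j)=\exp\int(u-1)\,dm$. Hence
$$\mathrm E\,\Pi(t)=e^{-t\lambda}\tag{1}$$
for every weight distribution.

Choose a reference weight $\tau>0$, the same for all hypotheses, and define
$$h=\int_0^{1/\tau}\frac{1-\Pi(t)}{t}\,dt,\qquad g=\sum_jw_j+\tau\,\Pi(1/\tau),$$
$$\boxed{\ \ln L_\tau(k|\omega)=k\,(h+\ln\tau-\gamma)-g-\ln k!\ }\tag{2}$$
where $\gamma$ is Euler's constant. The full likelihood is the product over bins.

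For $N$ events of weight $\tau$, and with $\psi$ the digamma function, eq. (2) reads
$$\ln L_\tau=k\,[\psi(N+1)+\ln\tau]-\tau\max(N,1)-\ln k!.$$
Empty bins need no separate rule. For general weights the integrand of $h$ is a polynomial of degree $N-1$. Gauss–Legendre quadrature evaluates it exactly in $O(N^2)$ operations, independently of $k$.

**Theorem 1.** *Let $\tau>0$ be arbitrary. Let the weights be real, with $\int|w|\,dm<\infty$ and $\lambda>0$. For every fixed $k$,*
$$\mathrm E\ln L_\tau(k|\omega)=\ln\mathrm P(k;\lambda)+k\,E_1(\lambda/\tau)-\tau e^{-\lambda/\tau},\tag{3}$$
*where $E_1(x)=\int_x^\infty e^{-s}ds/s$. If $k$ is Poisson with mean $\lambda_0$, then*
$$\mathrm E\ln\frac{L_\tau(k|\omega_0)}{L_\tau(k|\omega_1)}=K_\tau(\lambda_0,\lambda_1):=\int_{\lambda_0}^{\lambda_1}\frac{s-\lambda_0}{s}\,\big(1-e^{-s/\tau}\big)\,ds .\tag{4}$$
*This is positive unless $\lambda_1=\lambda_0$, so $L_\tau$ is Fisher-consistent.*

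*Proof.* The bound $|1-\Pi(t)|\le\prod_j(1+t|w_j|)-1$ justifies exchanging expectation and integral. By eq. (1), the means of $h$ and $g$ are
$$H(\lambda)=\int_0^{1/\tau}\frac{1-e^{-t\lambda}}{t}\,dt=\ln\frac\lambda\tau+\gamma+E_1(\lambda/\tau),\qquad G(\lambda)=\lambda+\tau e^{-\lambda/\tau}.$$
This gives eq. (3). Moreover $G'(s)=sH'(s)=1-e^{-s/\tau}$. The derivative of $\lambda_0H(s)-G(s)$ is therefore $(\lambda_0-s)H'(s)$, and integration gives eq. (4). ∎

Summing over bins, the expected log-likelihood of any reweighting model has a global maximum at the true parameter. Hypotheses with equal means receive equal expected values, however differently they are simulated.

### 3.2 Fluctuations

Let $f$ and $\tilde f$ be linear combinations of $h$ and $g$, evaluated with square-integrable weights $w$ and $\tilde w$. Let $F$ and $\tilde F$ be the same combinations of $H$ and $G$. Appendix A shows that
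$$\operatorname{Cov}(f,\tilde f)=\sum_{r\ge1}\frac{c^r}{r!}\,F^{(r)}(\lambda)\,\tilde F^{(r)}(\tilde\lambda),\qquad c=\int w\tilde w\,dm .\tag{5}$$
Taking $\tilde w=w$ gives $c=v$. Thus two CPDs with the same first two moments give $\ln L_\tau$ exactly the same mean and variance.

Theorem 1 holds for any $\tau$, but the variance can be large if $\tau$ is too small. From now on, $\tau$ is an upper bound on the effective weights. Write $Z_\tau^2=2\sum_iK_\tau(\lambda_{0,i},\lambda_{1,i})$. If all means are at least $\Lambda$, then
$$(1-e^{-\Lambda/\tau})Z^2\le Z_\tau^2\le Z^2 .$$

**Theorem 2.** *Suppose that in every bin both hypotheses have effective weight at most $\tau$, and that $\frac12\le\lambda_1/\lambda_0\le2$. The weights may be negative or unbounded. Then*
$$\Pr(L_\tau\text{ misranks})\le\frac{64\,(2+\tau)\,(B\tau+2Z_\tau^2)}{Z_\tau^4}.$$

The proof is in appendix A.

### 3.3 Two sample moments are not enough

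Although only two population moments enter the mean and variance, eq. (2) uses all the weights. This is necessary for eq. (3) to hold.

**Proposition.** *Suppose a function $f$ of the weights in one bin is integrable, with mean $F(\lambda)$ depending only on $\lambda$, whenever the weights take finitely many positive values. Then*
$$f=\sum_rF^{(r)}(0)\,e_r(w_1,\dots,w_N),$$
*where $e_r$ is the elementary symmetric polynomial. If $f$ depends only on $N$, $\sum w_j$ and $\sum w_j^2$, then $F$ is a polynomial of degree at most two.*

*Proof.* Take $n$ event types with weights $w_j$ and rates $\epsilon_j$. Then $e^{\sum\epsilon_j}F(\sum\epsilon_jw_j)$ is a power series in the rates, and its coefficient of $\epsilon_1\cdots\epsilon_n$ is $f(w_1,\dots,w_n)$. The case $n=1$ shows that $F$ is entire. Extracting the coefficient gives the formula.

For $n\ge3$, take distinct positive weights and perturb the constant term of $\prod_j(x-w_j)$. This changes $e_n$ and fixes $e_1,\dots,e_{n-1}$, so it also fixes both sample moments. Hence $F^{(n)}(0)=0$. ∎

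## 4 Resolution limits

Fix $\tau$. Let $\mathcal C(\Lambda,W)$ be the class of pairs of hypotheses on $B$ bins with all means in $[\Lambda,2\Lambda]$, all weights in $[0,W]$, and all effective weights at most $\tau$. The parameters $\Lambda$ and $W$ stay fixed as $B\to\infty$.

### 4.1 Limit (1): arbitrary methods

Consider any rule that sees the data and the simulation under both hypotheses, and must say which hypothesis is true.

**Theorem 3.** *Fix $q,\Lambda>0$ and $W\ge\tau$. Consider the pairs in $\mathcal C(\Lambda,W)$ with*
$$Z^2\ge2q\sqrt{B\tau(2+\tau)} .$$

*(a) For every sequence of rules, the worst-case error probability has lower limit at least $\Phi(-q)$ as $B\to\infty$.*

*(b) The worst-case probability that $L_\tau$ misranks has upper limit at most $\Phi(-\kappa q)$, where*
$$\kappa=\frac{1-e^{-\Lambda/\tau}}{\sqrt{1+7\tau/\Lambda}} .$$

The proof is in appendix B. The two bounds meet as the effective number $\Lambda/\tau$ of events per bin grows. Neither depends on $W$, although the speed of convergence in $B$ may.

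### 4.2 Limit (2): probabilistic likelihoods

Here $k$ is the vector of all counts and $\omega$ lists the weights in all bins. We call $L\ge0$ *probabilistic* if it has two properties.

- **(P1)** $\sum_kL(k|\omega)\le1$ for every $\omega$.
- **(P2)** Fix any means $\lambda_i$ and any $k$, and simulate one dataset with equal weights $\rho\to0$. Then $L(k|\omega)\ge\frac13\prod_i\mathrm P(k_i;\lambda_i)$ with probability tending to one.

The probabilistic formulas of [1, 5, 6] have both properties, provided no bin is left out of the product. They even converge to the Poisson value. We do not require $L$ to factorize over bins, so pseudo-events and mean adjustments that use other bins are covered.

**Theorem 4.** *Fix $\tau,z>0$, and let $\Lambda$ be sufficiently large in terms of $\tau$ and $z$.*

*(a) Suppose $z^2<\ln(1+\tau)$. There is $\eta>0$ such that, for any sequence of probabilistic likelihoods, some pairs in $\mathcal C(\Lambda,\tau)$ have $Z^2=Bz^2$ and*
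$$\Pr\big(\ln L(k|\omega_1)-\ln L(k|\omega_0)\ge\eta B\big)\to1\qquad(B\to\infty).$$

*(b) Suppose $z^2>\ln(1+\tau)$. There are likelihoods satisfying (P1) and (P2) whose probability of misranking tends to zero, uniformly over pairs in $\mathcal C(\Lambda,\tau)$ with $Z^2\ge Bz^2$.*

The proof is in appendix C. Part (a) also holds if the factor $\frac13$ in (P2) is weakened to $e^{-\delta B}$, provided $z^2<\ln(1+\tau)-2\delta$.

The example in part (a) is a template fit with two equal-weight datasets: a coarsely simulated background and a finely simulated signal. The data contain only background, yet the likelihood prefers pure signal by a margin that grows linearly in $B$. On the same pair, Theorem 2 shows that $L_\tau$ errs with probability $O(1/B)$.

The variant of [1] that is supplied with exact moments is not a function of the sample, and the theorem does not apply to it.

### 4.3 Limit (3): bounded likelihoods

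Profile likelihoods and $\mathcal L_{\rm MS}$ escape Theorem 4 because they are not normalized. They are, however, bounded above.

To see this for $\mathcal L_{\rm MS}$, note that it is a Poisson-gamma probability with shape at least 1 and rate $\beta$, multiplied by $\sqrt{1+1/\beta}$. The gamma density is at most $\beta$, so the probability is at most $\min(1,\beta)$. Hence $\mathcal L_{\rm MS}\le\sqrt2$.

**Theorem 5.** *Fix $\lambda>0$ and $U\ge1$. With $k$ Poisson of mean $\lambda$, put*
$$A=\mathrm E\Big[k\ln\frac{U}{\mathrm P(k;\lambda)}\Big],$$
*and fix $W>2A$. Let $L\le U$ be a one-bin likelihood, which may depend on $\tau$. Assume the following Poisson limit. For data of mean $x$ and a simulation of mean $y$ with equal weights $\rho$,*
$$\limsup_{\rho\to0}\big|\mathrm E\ln L(k|\omega)-\mathrm E\ln\mathrm P(k;y)\big|\le\delta(\tau)\quad\text{for all }x,y\in[\lambda,2\lambda],$$
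*where $\delta(\tau)=o(\tau^2)$.*

*Then for all sufficiently small $\tau$ there is a pair for which the false hypothesis has strictly larger expected log-likelihood. Its weights lie in $[0,W]$, its effective weights are at most $\tau$, and its means are $\lambda+O(\tau)$ and differ by $\tau\lambda/(2W)$.*

The proof is in appendix D. The Poisson limit presupposes a finite value of $\ln L$ in empty bins.

Repeat this pair in $B$ bins. By the law of large numbers, the product likelihood misranks it with probability tending to one, although
$$Z^2=(1+O(\tau))\,\frac{B\tau^2\lambda}{4W^2}.$$
For a fixed formula with an exact Poisson limit, the same pair is also a counterexample at every larger $\tau$.

The power $\tau^2$ is optimal up to a factor $\ln^2(1/\tau)$. Appendix D shows this by applying eq. (2) to clipped weights.

### 4.4 Overview

The table lists the worst-case separation needed as $B\to\infty$.

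| Method | Required $Z^2$ | Conditions |
|---|---|---|
| Best of all rules, error $\Phi(-q)$ | $2q\sqrt{B\tau(2+\tau)}$ | large bin contents, weights in $[0,W]$ |
| $L_\tau$, error $\Phi(-q)$ | $2q\sqrt{B\tau(2+\tau)}$ | same |
| Best probabilistic likelihood | $B\ln(1+\tau)$ | large bin contents, weights in $[0,\tau]$ |
| Any bounded bin-wise likelihood with a Poisson limit | at least of order $B\tau^2$ | fixed bin content, small $\tau$, rare large weights allowed |

## 5 Conclusion

A modified Poisson likelihood can be made exactly Fisher-consistent from a single weighted MC sample. The likelihood (2) achieves this and, for many well-populated bins with bounded non-negative weights, has the best possible worst-case error. It is neither normalized nor bounded. Theorems 4 and 5 show that either property, combined with a Poisson limit, leaves a bias that accumulates over bins.

Two consequences follow for applications.

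1. When many bins are combined and the hypotheses differ in MC statistics, tuning a probabilistic likelihood cannot remove its worst-case preference for the better-simulated hypothesis.
2. Eq. (2), with $\tau$ fixed in advance as a bound on the effective weights, has no such preference in expectation.

These results concern the ranking of hypotheses. We do not claim that likelihood ratios built from $L_\tau$ follow a $\chi^2$ distribution, so confidence intervals need separate calibration. The lower bounds are worst-case statements, and we have not compared the methods numerically on typical fits.

## Appendix A: Derivation of the fluctuation bounds

### A.1 Covariance

Apply the product formula to $u=(1-sw)(1-t\tilde w)$. This gives
$$\operatorname{Cov}\big(\Pi(s),\tilde\Pi(t)\big)=e^{-s\lambda-t\tilde\lambda}\,(e^{stc}-1),$$
which is eq. (5) for exponential $F$ and $\tilde F$. The same formula shows that $(1-\Pi(t))/t$ extends to an $L^2$-continuous function on $[0,1/\tau]$, with value $\sum_jw_j$ at $t=0$. Eq. (5) follows by bilinearity and integration.

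### A.2 One hypothesis

Let $v\le\tau\lambda$ and $\mu=\lambda/\tau$, and put $y=\lambda h-g$. The function $F=\lambda H-G$ has $F'(s)=(\lambda-s)H'(s)$. Hence $F'(\lambda)=0$, and for $r\ge1$,
$$H^{(r)}(\lambda)=\frac{(-1)^{r-1}}{\tau^r}\int_0^1t^{r-1}e^{-t\mu}dt,\qquad F^{(r+1)}(\lambda)=-rH^{(r)}(\lambda).\tag{6}$$
Set $a_r=\frac{\mu^r}{r!}\big(\int_0^1t^{r-1}e^{-t\mu}dt\big)^2$. Eq. (5) gives
$$\operatorname{Var}h\le\sum_{r\ge1}a_r,\qquad\operatorname{Var}y\le\tau^2\mu\sum_{r\ge1}\frac{r^2}{r+1}a_r .$$
With $N$ Poisson of mean $\mu$,
$$M:=\mu\sum_{r\ge1}ra_r=\mu^2\int_0^1\!\!\int_0^1e^{-\mu(s+t-st)}ds\,dt=\mu^2\,\mathrm E\frac1{(N+1)^2}.$$
The quantity $(N+1)^{-2}$ is bounded by each of
$$1,\qquad\frac2{(N+1)(N+2)},\qquad\frac1{(N+1)(N+2)}+\frac3{(N+1)(N+2)(N+3)} .$$
Therefore $M\le\min(\mu^2,\,2,\,1+3/\mu)$. Since $\mu a_1=(1-e^{-\mu})^2$, we obtain
$$\operatorname{Var}h\le\frac M\mu\le\frac4{1+\mu},\qquad\operatorname{Var}y\le\tau^2\Big(M-\tfrac12(1-e^{-\mu})^2\Big).\tag{7}$$
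Using $e^{-\mu}\le1/(2\mu)$, this implies
$$\lambda\operatorname{Var}h+\operatorname{Var}y\le\tfrac12\tau(2+\tau)(1+7/\mu).\tag{8}$$

### A.3 Proof of Theorem 2

In one bin, the log-likelihood ratio is $\Delta=Y_0-Y_1+R$, where
$$Y_j=(k-\lambda_0)\big(h_j-H(\lambda_j)\big)+y_j,\qquad R=(k-\lambda_0)\big(H(\lambda_0)-H(\lambda_1)\big)+(\lambda_1-\lambda_0)h_1 .$$
Put $x=(\lambda_1-\lambda_0)^2/(\lambda_0+\tau)$. We have $1/(s+\tau)\le H'(s)\le2/(s+\tau)$. Together with the bound on $\lambda_1/\lambda_0$, this gives
$$K_\tau\ge x/4,\qquad\lambda_0\big(H(\lambda_0)-H(\lambda_1)\big)^2\le16x .$$
The count $k$ is independent of the simulation, so eq. (7) yields
$$\operatorname{Var}R\le8(2+\tau)x,\qquad\operatorname{Var}Y_j=\lambda_0\operatorname{Var}h_j+\operatorname{Var}y_j\le2\tau(2+\tau).$$
Hence $\operatorname{Var}\Delta\le16(2+\tau)(\tau+x)$.

The sum over bins has mean $Z_\tau^2/2$ and variance at most $16(2+\tau)(B\tau+2Z_\tau^2)$. Chebyshev's inequality finishes the proof. ∎

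## Appendix B: Derivation of limit (1)

### B.1 Lower bound

Let each hypothesis have its own dataset, with equal weights $\tau$. Fix $q'>q$ and set
$$\lambda=\tfrac32\Lambda,\qquad\alpha=\frac1{2+\tau},\qquad z^2=2q'\sqrt{\tau(2+\tau)/B}.$$
Draw independent uniform signs $\sigma_i$. In bin $i$, give the true hypothesis the mean $\lambda+\alpha\sigma_iz\sqrt\lambda$ and the false one the mean $\lambda-(1-\alpha)\sigma_iz\sqrt\lambda$. A fair coin decides which dataset belongs to the true hypothesis. Then $Z^2=(1+o(1))Bz^2$, so the pairs are admissible for large $B$.

Each bin supplies three Poisson counts. Take as reference the law with means $(\lambda,\lambda/\tau,\lambda/\tau)$. Let $p_u$ be the density ratio when these means are shifted by $u\in\mathbb R^3$ reference standard deviations. Direct summation gives $\mathrm E[p_up_{u'}]=e^{u\cdot u'}$.

The two outcomes of the coin have per-bin density ratios $\varrho_j=(p_{u_j}+p_{-u_j})/2$, where
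$$u_0=z\Big(\alpha,\frac\alpha{\sqrt\tau},-\frac{1-\alpha}{\sqrt\tau}\Big),\qquad u_1=z\Big(\alpha,-\frac{1-\alpha}{\sqrt\tau},\frac\alpha{\sqrt\tau}\Big).$$
Consequently
$$\begin{aligned}\mathrm E(\varrho_0-\varrho_1)^2&=2\cosh|u_0|^2-2\cosh(u_0\cdot u_1)\\&=\tfrac14|u_0-u_1|^2\,|u_0+u_1|^2+O(z^8)=\frac{z^4}{\tau(2+\tau)}+O(z^8).\end{aligned}$$

The map $u\mapsto p_u$ is analytic in $L^2$, and odd terms cancel in $\varrho_j$. Thus $\varrho_j=1+z^2\phi_j+O(z^4)$ in $L^2$, for fixed centered polynomials $\phi_j$. Both families are therefore differentiable in quadratic mean in the parameter $z^2$, which is proportional to $B^{-1/2}$.

Local asymptotic normality and Le Cam's third lemma [19, Theorem 7.2 and Example 6.7] now apply. They show that $\sum_i\ln(\varrho_0/\varrho_1)$ is asymptotically normal, with variance $\lim B\,\mathrm E(\varrho_0-\varrho_1)^2=4q'^2$ and mean $\pm2q'^2$ under the two outcomes. The Bayes error tends to $\Phi(-q')$. Letting $q'\downarrow q$ proves (a).

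### B.2 Upper bound

Constants $C$ may depend on $\tau$, $\Lambda$ and $W$. In the notation of A.3,
$$\operatorname{Cov}(Y_0,Y_1)=\lambda_0\operatorname{Cov}(h_0,h_1)+\operatorname{Cov}(y_0,y_1).$$
The weights are non-negative, so $c\ge0$. By the signs in eq. (6), every term of eq. (5) is then non-negative. Hence $\operatorname{Var}(Y_0-Y_1)\le\operatorname{Var}Y_0+\operatorname{Var}Y_1$.

Now use eq. (8) and the Cauchy–Schwarz bound $\sum_i|\lambda_{0,i}-\lambda_{1,i}|\le C\sqrt B\,Z$. The standard deviation of $\sum_i\Delta_i$ is at most
$$\sqrt{B\tau(2+\tau)(1+7\tau/\Lambda)+C\sqrt B\,Z}+CZ .$$
Its mean is at least $(1-e^{-\Lambda/\tau})Z^2/2$. The ratio of this lower bound to the upper bound above increases with $Z$, and tends to $\kappa q$ at the smallest allowed $Z$.

The fourth moments of the $\Delta_i$ are uniformly bounded. Indeed, $|h|$ and $|g|/(2\tau)$ are at most $\Xi=\prod_j(1+w_j/\tau)$, and
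$$\mathrm E\,\Xi^4=\exp\int\big((1+w/\tau)^4-1\big)\,dm\le e^{C\lambda}.$$

Take any sequence of pairs, and pass to a subsequence on which the ratio of mean to standard deviation converges in $[\kappa q,\infty]$. If the limit is infinite, Chebyshev's inequality gives error probability tending to zero. Otherwise the variance is at least of order $B$, and Lyapunov's central limit theorem gives a limiting error of at most $\Phi(-\kappa q)$. ∎

## Appendix C: Derivation of limit (2)

Let $\mathcal E(x)$ be the entropy of the Poisson law with mean $x$. We use the standard expansion $\mathcal E(x)=\frac12\ln(2\pi ex)+o(1)$ as $x\to\infty$. In this appendix, $o(1)$ refers to $\Lambda\to\infty$ unless stated otherwise.

### C.1 Lower bound

**The cost of prediction.** Let $\theta$ be uniform on $[1,3/2]$, and let $X_n$ be Poisson with mean $n\theta$. Since $\int_0^\infty\mathrm P(j;x)\,dx=1$, every value of $X_n$ has probability at most $2/n$. Its entropy is therefore at least $\ln(n/2)$.

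For the reverse bound, apply Gibbs' inequality with the reference law proportional to $\exp\big(-\operatorname{dist}(j,[n,3n/2])/n^{3/4}\big)$. The normalizing sum is $n/2+O(n^{3/4})$, and the expected distance is $O(\sqrt n)$. So the entropy is $\ln(n/2)+O(n^{-1/4})$.

Subtracting $\mathrm E\,\mathcal E(n\theta)$ gives the mutual information
$$I(\theta;X_n)=\tfrac12\ln n+\text{const}+o(1)\qquad(n\to\infty).$$

Now put $\lambda_0=\Lambda\theta$. Given $\lambda_0$, let $k$ and $N$ be independent Poisson counts with means $\lambda_0$ and $\lambda_0/\tau$. Let $p(k|N)$ be the conditional law after averaging over $\theta$. The sum $k+N$ is sufficient for $\theta$, so
$$\mathrm E\ln\frac{\mathrm P(k;\lambda_0)}{p(k|N)}=I(\theta;k+N)-I(\theta;N)=\tfrac12\ln(1+\tau)+o(1).\tag{9}$$

**The pair.** Draw the $\lambda_{0,i}$ independently in this way, and simulate the true hypothesis with equal weights $\tau$. Define $\lambda_{1,i}>\lambda_{0,i}$ by $2K(\lambda_{0,i},\lambda_{1,i})=z^2$. For large $\Lambda$, these means lie in $[\Lambda,2\Lambda]$.

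The variables $\ln\mathrm P(k_i;\lambda_{1,i})-\ln p(k_i|N_i)$ are independent, identically distributed and integrable. By eq. (9), their mean is
$$\tfrac12\ln(1+\tau)-\tfrac12z^2+o(1).$$
For large $\Lambda$ this is positive, and we call it $4\eta$. Their sum exceeds $3\eta B$ with probability tending to one.

Given $\omega_0$, the data have law $\prod_ip(k_i|N_i)$. By (P1), the ratio $L(k|\omega_0)/\prod_ip(k_i|N_i)$ has mean at most one. By Markov's inequality, it exceeds $e^{\eta B}$ with probability at most $e^{-\eta B}$. Thus
$$\sum_i\ln\mathrm P(k_i;\lambda_{1,i})-\ln L(k|\omega_0)\ge2\eta B$$
with probability tending to one.

This probability is an average over the means. For each $B$ we can therefore fix deterministic means for which it is at least as large.

Finally, simulate the false hypothesis with a separate dataset of equal weights $\rho\le\tau$. By (P2) and dominated convergence over $k$, we can choose $\rho$ so small that
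$$\ln L(k|\omega_1)\ge\sum_i\ln\mathrm P(k_i;\lambda_{1,i})-\ln3$$
with probability at least $1-1/B$. This proves (a). For the version with $e^{-\delta B}$, define $\eta$ by setting the mean above equal to $4\eta+\delta$.

### C.2 A matching likelihood

In each bin, keep event $j$ with probability $w_j/\tau$. The number $J$ of kept events is Poisson with mean $\lambda/\tau$, whatever the weights. Take the equal-weight Poisson-gamma mixture and its geometric average,
$$Q(k|J)=\binom{J+k}{k}\frac{\tau^k}{(1+\tau)^{J+k+1}},\qquad\ln\bar Q(k|\omega)=\mathrm E\big[\ln Q(k|J)\,\big|\,\omega\big].$$
Jensen's inequality gives $\sum_k\bar Q(k|\omega)\le1$. Hence
$$L=\tfrac12\prod_i\mathrm P(k_i;S_i)+\tfrac12\prod_i\bar Q(k_i|\omega_i)$$
satisfies (P1). Its first term ensures (P2).

**The second product.** Put $\bar\lambda=(\tau\lambda_0+\lambda_1)/(1+\tau)$. Then
$$Q(k|J)=\frac{\mathrm P(k;\bar\lambda)\,\mathrm P(J;\bar\lambda/\tau)}{(1+\tau)\,\mathrm P(k+J;\lambda_0+\lambda_1/\tau)} .$$
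Taking expected logarithms and using the entropy expansion, we find
$$\mathrm E\ln\bar Q(k|\omega_1)+\mathcal E(\lambda_0)=-\tfrac12\ln(1+\tau)+\tfrac12\ln\frac{\bar\lambda}{\lambda_1}-K(\lambda_0,\bar\lambda)-\frac{K(\lambda_1,\bar\lambda)}\tau+o(1),\tag{10}$$
uniformly over the class. For the true hypothesis, the right side is $-\frac12\ln(1+\tau)+o(1)$.

For the competitor, let $d=|\lambda_1-\lambda_0|$. The second term of eq. (10) is at most $d/(2\Lambda)$. The two $K$ terms sum to at least $d^2/(4\Lambda(1+\tau))$. Also
$$\frac d{2\Lambda}-\frac{d^2}{8\Lambda(1+\tau)}\le\frac{1+\tau}{2\Lambda},\qquad K(\lambda_0,\lambda_1)\le\frac{d^2}{2\Lambda}.$$
So eq. (10) is at most
$$-\tfrac12\ln(1+\tau)-\frac{K(\lambda_0,\lambda_1)}{4(1+\tau)}+o(1).$$

**The first product.** By concavity, the competitor's weight sum satisfies
$$\ln\mathrm P(k;S)\le\ln\mathrm P(k;\lambda_1)+(k/\lambda_1-1)(S-\lambda_1).$$
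The right side has mean $-\mathcal E(\lambda_0)-K(\lambda_0,\lambda_1)$.

**Comparison.** For fixed $\Lambda$, this right side and $\ln\bar Q$ have uniformly bounded variances. Consider the quantity $B^{-1}\big(\ln L+\sum_i\mathcal E(\lambda_{0,i})\big)$. Up to terms that vanish in probability as $B\to\infty$, it is at least $-\frac12\ln(1+\tau)+o(1)$ for the true hypothesis. For the competitor it is at most
$$\max\Big\{-\frac{z^2}2,\ -\frac12\ln(1+\tau)-\frac{z^2}{8(1+\tau)}+o(1)\Big\}.$$
If $z^2>\ln(1+\tau)$ and $\Lambda$ is large, the competitor's bound is strictly smaller. This proves (b). ∎

## Appendix D: Derivation of limit (3)

### D.1 Lower bound

Put $d=\tau\lambda/(2W)$ and consider two hypotheses.

- The *fine* hypothesis has equal weights $\rho$ and mean $\lambda+d$.
- The *mixed* hypothesis has events of weight $\rho$ with total mean $\lambda$, plus events of weight $W$ at rate $2d/W$.

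The mixed hypothesis has mean $\lambda+2d$ and variance $(\rho+\tau)\lambda$. For each $\tau$, choose $\rho$ so small that both effective weights are at most $\tau$, and that the Poisson limit holds up to $o(\tau^2)$ at the finitely many pairs $(x,y)$ used below. All $o(1)$ terms now refer to $\tau\to0$.

Let $p\le2d/W$ be the probability of at least one event of weight $W$. For data of mean $x$, define
$$b(x)=\ln U+\mathcal E(x),\qquad R(x)=\mathrm E\big[\ln U-\ln L\ \big|\ \text{such an event occurs}\big],\qquad\phi=b-R .$$
Up to $o(\tau^2)$, the quantity $\mathrm E\ln L+\mathcal E(x)$ equals
$$-K(x,\lambda+d)\ \ \text{(fine)},\qquad-(1-p)K(x,\lambda)+p\,\phi(x)\ \ \text{(mixed)}.$$

Suppose that, whichever of the two is true, its expected log-likelihood is at least that of the other. Taking $x=\lambda+2d$ and then $x=\lambda+d$ gives
$$p\,\phi(\lambda+2d)\ge\big(\tfrac32-o(1)\big)\frac{d^2}\lambda,\qquad p\,\phi(\lambda+d)\le\big(\tfrac12+o(1)\big)\frac{d^2}\lambda .$$
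In particular $\phi(\lambda+2d)\ge0$, and
$$\phi(\lambda+2d)-\phi(\lambda+d)\ge(1-o(1))\,\frac{dW}{2\lambda}.\tag{11}$$

Since $L\le U$, the function $e^xR(x)$ is a power series with non-negative coefficients. Hence $R(\lambda+d)\le e^dR(\lambda+2d)$. We also have $R(\lambda+2d)\le b(\lambda+2d)$, because $\phi(\lambda+2d)\ge0$. The left side of eq. (11) is therefore at most
$$b(\lambda+2d)-b(\lambda+d)+(e^d-1)\,b(\lambda+2d)=d\,\big(b'(\lambda)+b(\lambda)+o(1)\big).$$
Differentiating the entropy gives $b'(\lambda)=-\mathrm E[(k/\lambda-1)\ln\mathrm P(k;\lambda)]$, so $b'(\lambda)+b(\lambda)=A/\lambda$. For $W>2A$ and small $\tau$, this contradicts eq. (11). ∎

### D.2 Clipped weights

Apply eq. (2) with reference weight $\sigma$ to the weights $\min(w_j,\sigma)$, and let $S'$ be their sum. Let $J$ count the events kept with probabilities $\min(w_j/\sigma,1)$. Then
$$h-\gamma=\mathrm E[\psi(J+1)\,|\,\omega]\le\ln(1+S'/\sigma),\qquad g\ge S'.$$
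The resulting likelihood is therefore at most $e^\sigma\,\mathrm P(k;S'+\sigma)\le e^\sigma$.

Since $(w-\sigma)_+\le w^2/(4\sigma)$, clipping lowers a mean by a fraction of at most $\tau/(4\sigma)$. Write $\lambda_j'$ for the clipped means. By the proof of Theorem 1, the competitor wins in expectation only if
$$K_\sigma(\lambda_0,\lambda_1')\le K_\sigma(\lambda_0,\lambda_0').$$

Now take $\sigma=\lambda/(3\ln(1/\tau))$. For means in $[\lambda,2\lambda]$ and small $\tau$, the last inequality forces $|\lambda_1-\lambda_0|=O(\tau\ln(1/\tau))$. By eq. (3), the Poisson limit holds with $\delta(\tau)=O(\tau^3)$.

For any $U>1$ and small $\tau$, this likelihood thus satisfies the hypotheses of Theorem 5. In that range of means it prefers a false hypothesis in expectation only if $K(\lambda_0,\lambda_1)=O(\tau^2\ln^2(1/\tau))$.

## References

1. T. Glüsenkamp, *A unified perspective on modified Poisson likelihoods for limited Monte Carlo data*, JINST 15 (2020) P01035, arXiv:1902.08831.
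2. R. Barlow, C. Beeston, *Fitting using finite Monte Carlo samples*, Comput. Phys. Commun. 77 (1993) 219.
3. D. Chirkin, *Likelihood description for comparing data with simulation of limited statistics*, arXiv:1304.0735.
4. G. Bohm, G. Zech, *Statistics of weighted Poisson events and its applications*, Nucl. Instrum. Meth. A 748 (2014) 1.
5. T. Glüsenkamp, *Probabilistic treatment of the uncertainty from the finite size of weighted Monte Carlo data*, Eur. Phys. J. Plus 133 (2018) 218.
6. C. A. Argüelles, A. Schneider, T. Yuan, *A binned likelihood for stochastic models*, JHEP 06 (2019) 030.
7. C. A. Argüelles, A. Schneider, T. Yuan, *A binned likelihood for stochastic models with imbalanced Monte Carlo samples*, arXiv:2612.17778.
8. C. A. Alexe, J. Bendavid, L. Bianchini, D. Bruschini, *Under-coverage in high-statistics counting experiments with finite MC samples*, Nucl. Instrum. Meth. A 1086 (2026) 171360.
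9. C. Chang, B. Farmer, A. Fowlie, A. Kvellestad, *Bring the noise: exact inference from noisy simulations in collider physics*, arXiv:2502.08157.
10. A. Beskos, O. Papaspiliopoulos, G. O. Roberts, P. Fearnhead, *Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes*, J. R. Stat. Soc. B 68 (2006) 333.
11. G. Last, M. Penrose, *Lectures on the Poisson Process*, Cambridge University Press (2017).
12. P. Grassberger, *Entropy estimates from insufficient samplings*, arXiv:physics/0307138.
13. T. Nakamura, *Corrected score function for errors-in-variables models*, Biometrika 77 (1990) 127.
14. R. Frongillo, D. Kimpara, B. Waggoner, *Proper losses for discrete generative models*, arXiv:2211.03761.
15. P. R. Gerber, Y. Polyanskiy, *Likelihood-free hypothesis testing*, IEEE Trans. Inf. Theory 70 (2024).
16. S. Das Gupta, *Optimum classification rules for classification into two multivariate normal populations*, Ann. Math. Statist. 36 (1965) 1174.
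17. X. Li, F. Komaki, *Improved nearly minimax prediction for independent Poisson processes under Kullback–Leibler loss*, arXiv preprint.
18. A. R. Barron, *Logically smooth density estimation*, PhD thesis, Stanford University (1985).
19. A. W. van der Vaart, *Asymptotic Statistics*, Cambridge University Press (1998).
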